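\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,algorithm,algorithmic,tikz}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cla}{Property}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SSS}{\mathcal{S}}
\floatname{algorithm}{Table}

\title{\LARGE \bf Exact team formation in polynomial time:\\ memory and a common clock in place of communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study team formation on a network where a leader that lacks a partner can send a request to a neighbor, the neighbor accepts at random, and no other message is exchanged. Coviello and Franceschetti showed that a memoryless rule approaches stability quickly but can be exponentially slow to attain it. They asked how much communication is needed to close this gap.

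We prove that none is needed if leaders have memory and count rounds from a common start. Leaders that see which neighbors are unmatched, and remember their own past partners, reach an exact optimum in $O(n^5\log n)$ expected rounds on every network of $n$ agents. The network need not be bipartite: the same rule finds a maximum matching in any graph, and no agent ever detects or shrinks an odd cycle. We also prove two lower bounds on bipartite networks of degree three, in the same model where satisfied leaders neither recruit nor dismiss. Every time-invariant memoryless rule that sees to distance $r$ needs $2^{\Omega(n/r)}$ rounds. Every rule for anonymous leaders that are switched off while matched needs $2^{\Omega(n)}$ rounds, even with unlimited memory.
\end{abstract}

\section{Introduction}
Many multi-agent systems allocate resources by displacement. An agent that lacks something takes it from a neighbor, who must then look elsewhere. Such systems need no coordinator and almost no infrastructure, which makes them attractive both as designs for simple robots and as models of human groups. It is therefore natural to ask how good an allocation displacement alone can produce in reasonable time.

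Coviello and Franceschetti~\cite{CF} studied this question for team formation. Leaders recruit teams of prescribed sizes from adjacent followers. A leader with a vacancy sends a request, and a follower accepts it with a fixed probability, abandoning its current team. An outcome is \emph{stable} if no vacancy is left. Their memoryless algorithm reaches any constant approximation of stability in polynomial time. However, on a family of networks of linear degree, filling the last vacancy takes $2^{\Omega(n/\log^2n)}$ rounds. They left two problems open. The first is to determine the communication and complexity needed to remove this gap. The second is to decide whether the gap persists when degrees are small.

We show that the gap can be removed with no added communication and no change to the followers. In our algorithm each leader keeps a diary of its past partners. A fixed calendar, which every leader computes from the round number, names a past date, and a leader that has been displaced asks for the partner it had on that date. A leader displaced for the first time waits for a while, so that the matching in which this happened enters all the diaries. Together with occasional trials of new neighbors, these rules reach an exact optimum in $O(n^5\log n)$ expected rounds (Theorem~\ref{thm:main}).

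The result holds well beyond the setting of~\cite{CF}. Leaders may be adjacent to other leaders, and if every agent is a leader the algorithm finds a maximum matching of an arbitrary graph. Combinatorial algorithms for that problem usually treat odd cycles explicitly, through blossoms or equivalent labels. Here an agent knows only its own history and the status of its neighbors, and odd cycles appear only in the proof. To our knowledge this is the first polynomial-time dynamics for maximum matching in general graphs in which agents only propose and accept.

We then show that the slow convergence in~\cite{CF} is shared by two large classes of rules. Without memory, local communication is of little use: a time-invariant rule that sees the whole state within distance $r$, including identifiers, needs $2^{\Omega(n/r)}$ rounds (Theorem~\ref{thm:memoryless}). Without a clock, memory is of little use: anonymous leaders that are switched off while matched need $2^{\Omega(n)}$ rounds, however much they remember (Theorem~\ref{thm:dormant}). Both bounds assume, as in~\cite{CF}, that satisfied leaders neither recruit nor dismiss. Both hold at maximum degree three, which settles the second problem.

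Section~\ref{sec:problem} sets up the model and Section~\ref{sec:algorithm} describes the algorithm. Section~\ref{sec:fast} proves its convergence, and Section~\ref{sec:slow} presents the lower bounds. The convergence proof rests on a combinatorial statement (Lemma~\ref{lem:search}) that gives a very short sequential algorithm for maximum matching and may be useful elsewhere.

\subsection{Related work}
A gap between approximate and exact matching is also known for simulated annealing~\cite{SH}, and for the \emph{prudent} dynamics that Coviello et al.~\cite{human} derived from experiments with human subjects. Random displacement is fast on special networks. It finds perfect matchings in regular bipartite graphs~\cite{GKK} and nearly perfect matchings in regular non-bipartite graphs~\cite{DH}.

Exact solutions are available when agents can do more. Auctions~\cite{DGS} solve the bipartite problem by keeping a price at each follower. With message passing, there are self-stabilizing algorithms for bipartite networks~\cite{HK} and nearly linear-time algorithms for general ones~\cite{IKY}. These are much faster than ours. Our concern is what remains possible without prices or messages.

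Memory is known to speed up other matching dynamics. Hoefer~\cite{Hoefer} showed this for locally stable matchings, and Leshno and Pradelski~\cite{LP} for prices in assignment markets. In multi-player bandits, synchronized players transmit bits through deliberate collisions~\cite{BP}. Chen, Gao and Zhang~\cite{CGZ} coordinate through acceptances and rejections in complete two-sided markets with ranked preferences. Timing carries information in our algorithm too, since it tells a displaced leader which date to consult, but no data is encoded or relayed.

The closest precursor of Lemma~\ref{lem:search} is Lov\'asz's algorithm~\cite[Section 9.3]{LovPl}, from which we take the idea of storing a matching for each vertex that can be left unmatched. That algorithm chooses its steps by computing the components of the set of such vertices. Our lemma shows that trying every edge, in any order, is enough. Its proof uses the alternating tree of Edmonds~\cite{Edmonds}.

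The lower bounds draw on one-dimensional random walks: the product criterion of Solomon~\cite{Solomon}, the backward counting of crossings in~\cite{KKS}, and the symmetry between a random monotone map and its inverse studied in~\cite{DKNP}. The model of Theorem~\ref{thm:dormant} resembles graph exploration by an oblivious agent with unlimited memory at the nodes. For undirected exploration, Menc, Paj\k{a}k and Uzna\'nski~\cite{MPU} proved a tight cubic lower bound. For matching, we find that the cost is exponential.

\section{Problem formulation}
\label{sec:problem}
The network is a simple graph $G=(V,E)$ with $n\ge2$ agents, divided into a set $L$ of leaders and a set $F$ of followers. Edges between leaders are allowed.

\begin{defn}[Matching and deficit]
A matching $M$ is a set of disjoint edges. A leader is \emph{poor} if it is unmatched, and the \emph{deficit} $d(M)$ is the number of poor leaders.
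\end{defn}

\begin{defn}[Best and stable matchings]
Let $d^*$ be the least deficit of a matching of $G$. A matching is \emph{best} if its deficit is $d^*$, and \emph{stable} if its deficit is $0$.
\end{defn}

If $L=V$, the best matchings are the maximum matchings. The problem of~\cite{CF} is the bipartite case, once a leader that needs $c_\ell$ followers is represented by $c_\ell$ copies with the same neighbors. The leader operates all its copies, and $n$ counts each of them.

Time proceeds in synchronous rounds. In a round, every poor leader may send a request, which has no content, to one neighbor. Each request is accepted independently with a known probability $q\in(0,1]$. The accepted requests are carried out one at a time in any order, skipping those whose sender is no longer poor. When a request from $v$ to $u$ is carried out, $u$ leaves its partner, if it has one, and is matched to $v$. We say that $v$ \emph{recruits} $u$ and \emph{displaces} that partner. The matching changes in no other way. In the bipartite case, a uniformly random order gives the follower rule of~\cite{CF}.

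Agents have no identifiers, but a leader tells its neighbors apart by private labels. As in~\cite{CF}, it sees its own partner and which of its neighbors are unmatched.

\begin{cla}\label{cla:mono}
The deficit never increases. A recruitment decreases it unless it displaces a leader.
\end{cla}

\section{The algorithm}
\label{sec:algorithm}
The algorithm has an integer parameter $N\ge n$, which Theorem~\ref{thm:main} will show how to dispense with. All leaders count rounds from a common start and divide time as follows.
\begin{itemize}
\item A \emph{session} is $D=\lceil 24N/q\rceil$ rounds, and a \emph{day} is three sessions.
\item A \emph{year} is a fixed list of days, each named by a pair $(a,b)\in\{0,\ldots,2N-1\}^2$. Every pair with $a\ne b$ occurs once, and every pair $(a,a)$ occurs $N$ times. A year therefore has fewer than $6N^2$ days.
\item An \emph{era} is $2N$ years, numbered from $0$. \emph{Date} $a$ is the instant at which year $a$ of the current era begins.
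\end{itemize}

Each leader follows Table~\ref{alg:leader}. On day $(a,b)$, a poor leader first asks for its partner of date $a$. In the second session, a leader that was poor on date $a$ may try a new neighbor. In the third, a poor leader asks for its partner of date $b$. The diary shows nothing for dates that have not yet occurred.

\begin{algorithm}[h]
\caption{Algorithm for leader $v$}
\label{alg:leader}
\begin{algorithmic}
\STATE \textbf{At the start of an era:} erase the diary and all marks, and end any pause. If $v$ is poor, \emph{volunteer} with probability $1/N$, and otherwise \emph{abstain} for the whole era.
\STATE \textbf{At each date:} write in the diary the partner of $v$, if any, and its unmatched neighbors.
\STATE \textbf{If $v$ was matched at date $0$ and becomes poor for the first time in the era:} \emph{pause} for exactly one year, starting with the next round.
\STATE \textbf{In each round of day $(a,b)$ in which $v$ is poor and neither abstains nor pauses:}
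\IF{the round is in the first session}
\STATE request the partner that the diary shows at date $a$, if any
\ELSIF{the round is in the second session}
\IF{it is the first round of the session and the diary shows $v$ poor at date $a$}
\STATE choose and mark an unmarked neighbor that was unmatched at date $b$
\STATE if there is none and $a=b$, choose and mark an unmarked neighbor that was matched at every date so far, if any
\ENDIF
\STATE request the neighbor chosen in this session, if any, unless it has already accepted
\ELSE
\STATE request the partner that the diary shows at date $b$, if any
\ENDIF
\end{algorithmic}
\end{algorithm}

The pause has two effects. It contains exactly one date, so the current matching is written into the diaries, each leader holding its own part. It also ends at the point of the calendar where it began, so the chain of displacements resumes as if nothing had happened.

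The algorithm is prudent in the sense of~\cite{human}: no leader gives up a partner of its own accord. Once a stable matching is reached, all requests cease. Diaries are erased in every era, so errors in them have no lasting effect.

\section{Convergence to a best matching}
\label{sec:fast}

\begin{thm}\label{thm:main}
Let $G$ be any network with $n\le N$ agents, and let $0<\delta<1$. From any initial matching, the algorithm reaches a best matching within
$$\lceil 6N\ln(N/\delta)\rceil\ \text{eras}\;=\;O\big(q^{-1}N^5\log(N/\delta)\big)\ \text{rounds}$$
with probability at least $1-\delta$. If no bound on $n$ is known, running it with $N=2,4,8,\ldots$, each time for $\lceil 42N\ln N\rceil$ eras, reaches a best matching in $O(q^{-1}n^5\log n)$ expected rounds.
\end{thm}

\begin{example}
Suppose an instance of~\cite{CF} has $m$ followers and admits a stable matching. Then $n\le2m$, so for constant $q$ stability is reached in $O(m^5\log m)$ expected rounds, whatever the degrees and team sizes.
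\end{example}

Call a poor leader $s$ \emph{promising} for $M$ if some matching covers $s$ and all the leaders matched in $M$. The following fact is standard.

\begin{lem}\label{lem:promising}
At least $d(M)-d^*$ leaders are promising for $M$.
\end{lem}
\begin{IEEEproof}
Let $M^*$ be a best matching. The symmetric difference $M\oplus M^*$ consists of disjoint paths and cycles. Flipping one of them in $M$ changes the status only of the endpoints of a path. The net numbers of leaders gained by these flips sum to $d(M)-d^*$. A path with positive net gain loses no leader, as it has only two endpoints. Every leader that it gains is therefore promising.
\end{IEEEproof}

We next describe what happens when a single leader volunteers, ignoring time for the moment.

\begin{defn}[Search]
Let $s$ be poor in a matching $M_0$. A \emph{search} from $s$ is a sequence of recruitments, the first made by $s$ and each later one by the leader just displaced. The leader whose turn it is to recruit is the \emph{seeker}, and a leader is \emph{reached} once it has been the seeker. The search \emph{succeeds}, and stops, when the deficit decreases.
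\end{defn}

Let $U$ consist of $s$ and the agents matched in $M_0$. Until the search succeeds, the current matching covers exactly the agents of $U$ other than the seeker. We may thus speak of the seeker of such a matching. To \emph{follow} such a matching $R$ means that, as long as the current seeker has a partner in $R$, it recruits that partner.

We consider searches built from the two operations below. A matching is \emph{recorded} if it is $M_0$, or is current at the end of an operation, or is current when some leader is reached for the first time.
\begin{itemize}
\item \emph{Recall.} Follow a recorded matching.
\item \emph{Trial.} The seeker $v$ \emph{tries} a neighbor $u$ by recruiting it. Then follow a matching $R$ that was recorded before the trial. The seeker of $R$ must be $u$ if $u$ was reached before the trial, and $v$ otherwise.
\end{itemize}

\begin{lem}\label{lem:search}
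In any search made of recalls and trials, the following hold.
\begin{itemize}
\item[(a)] Each operation has at most $n$ recruitments. A recall of $R$ reaches no new leader and ends with the seeker of $R$.
\item[(b)] Suppose that, at the end of an operation, the search has not succeeded and every reached leader has tried all its neighbors. Then $s$ is not promising for $M_0$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:search}.
\end{IEEEproof}

The important case is a trial of a leader $u$ that is already reached. Following $R$ then sends the displacement around an odd cycle and back to $u$, and by the end every agent on the cycle has been reached. This is what shrinking a blossom accomplishes in~\cite{Edmonds}. Here it happens although no agent knows that the cycle exists.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lem}\label{lem:era}
Suppose that in some era exactly one leader $s$ volunteers, and that $s$ is promising for the matching $M_0$ at date $0$. Then the deficit decreases during the era with probability at least $1/2$.
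\end{lem}
\begin{IEEEproof}
The other leaders that are poor at date $0$ abstain. Until the deficit decreases, the recruitments therefore form a search from $s$. Call a round \emph{active} if the seeker is not pausing. Each pause lasts exactly a year, so the active rounds run through the calendar without gaps. Group them into active sessions, days and years. There are at most $n-1$ pauses, so the first $n$ active years end within $2n-1$ years, and hence within the era.

Give each active round an independent coin, with success probability $q$, that decides the fate of the request sent in that round, if any. A session has at least $24N$ successes in expectation. By a Chernoff bound, it has fewer than $n$ with probability at most $e^{-3N}$. The first $n$ active years contain at most $18N^3$ sessions, and $18N^3e^{-3N}<1/2$ for $N\ge2$. So with probability at least $1/2$, all these sessions have at least $n$ successes. Assume this, and suppose for contradiction that the search does not succeed during these years.

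We check by induction on the active days that the search is made of recalls and trials, each completed within its day. Every date falls either in a pause or between two active days, so the matching at every date is recorded. Moreover, in an active round, an agent of $U$ is reached if and only if it was unmatched at some date, because each newly reached leader pauses over a date. Agents outside $U$ are unmatched at every date.

Now consider day $(a,b)$. If date $a$ has occurred, the first session is a recall, and by Lemma~\ref{lem:search}(a) it ends with the leader $v\in U$ that was poor at date $a$. Otherwise nothing happens in the first two sessions. A leader displaced in the second session sends no request in the remaining active rounds of that session, since it made no choice in the first one. If no neighbor is chosen, the third session is a recall or is idle. If $v$ chooses a neighbor $u$, then $u\in U$, since otherwise the search would succeed. There are two cases.
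\begin{itemize}
\item If $a\ne b$, then $u$ is the seeker of the matching at date $b$.
\item If $a=b$, then $u$ is not reached, and $v$ is the seeker of the matching at date $b$.
\end{itemize}
In both cases the last two sessions form a trial. By Lemma~\ref{lem:search}(a), each session has enough successful coins to complete its task. This finishes the induction, and shows that the marked neighbors of a leader are exactly those it has tried.

In one of the first $n$ active years, no new leader is reached. Let $v$ be a leader reached before that year, poor at date $a$. If a neighbor $u$ is reached and was poor at date $b$, then $v$ tries $u$ no later than day $(a,b)$ of that year. On each of the $N$ days $(a,a)$, the leader $v$ tries an unreached neighbor that it has not tried before, as long as one remains. At the end of the year, every reached leader has thus tried all its neighbors. By Lemma~\ref{lem:search}(b), $s$ is not promising, a contradiction.
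\end{IEEEproof}

Let $X_j$ be the value of $d(M)-d^*$ after $j$ eras, and condition on the history up to that time. By Lemma~\ref{lem:promising}, the next era has exactly one volunteer, and a promising one, with probability at least
$$X_j\cdot\frac1N\Big(1-\frac1N\Big)^{N-1}\ge\frac{X_j}{eN}.$$
Lemma~\ref{lem:era} and Property~\ref{cla:mono} give $\E X_{j+1}\le(1-\frac1{6N})\E X_j$. Hence $\Pr(X_j>0)\le Ne^{-j/(6N)}$. An era has at most $36N^3D=O(N^4/q)$ rounds, and the first claim follows.

For the second claim, stages with $N<n$ do no harm, by Property~\ref{cla:mono}. The stages up to the first one with $N\ge n$ take $O(q^{-1}n^5\log n)$ rounds. A stage with $N\ge n$ fails with probability at most $N^{-6}$, and the next one takes $O(q^{-1}N^5\log N)$ rounds. The later stages therefore add $O(1/q)$ rounds in expectation. This proves the theorem.

\section{Exponential convergence without memory or without a clock}
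\label{sec:slow}
The algorithm of~\cite{CF} keeps no memory, and its leaders do nothing while their teams are complete. We show that each of these features separately forces exponential time. In both definitions below, the matching changes only by recruitments made by poor leaders, as in Section~\ref{sec:problem}.

\begin{defn}[Memoryless rule of radius $r$]
Let the agents have distinct identifiers in $\{1,\ldots,n\}$. The \emph{view} of a leader is the subgraph induced by the agents within distance $r$ of it, with their classes, their identifiers and the current matching edges. A rule is \emph{memoryless of radius $r$} if the probability that a poor leader requests a given neighbor, and the probability that this request is accepted, depend only on that leader's view and on $n$. In particular, they do not depend on the round number.
\end{defn}

This allows unlimited communication within distance $r$ in every round.

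\begin{defn}[Dormant rule]
A rule is \emph{dormant} if all leaders run the same program, with unlimited memory, private randomness and knowledge of $n$, but only in the rounds in which they are poor. In those rounds a leader sees which neighbors are unmatched and learns the outcome of its request. It is told nothing else, so it learns neither how long it has been switched off nor who its initial partner was. Requests are accepted with probability $q$.
\end{defn}

The algorithm of~\cite{CF} is dormant, and is also memoryless of radius $2$. Other dormant rules include cycling through the neighbors, and returning to the same neighbor with growing persistence.

For $k\ge3$ and $w\ge1$, define the network $H(k,w)$ as follows (Figure~\ref{fig:H}). Take leaders $\ell_1,\ldots,\ell_k$ and followers $f_1,\ldots,f_k$. Join $\ell_i$ to $f_i$ by one path, called \emph{bridge} $i$. For $i<k$, join $f_i$ to $\ell_{i+1}$ by two paths, called \emph{arcs}. Each path has $2w$ inner agents, with leaders and followers alternating. The network is planar and bipartite, has maximum degree three, and has $n=2k+2w(3k-2)$ agents.

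A bridge or arc is \emph{on} if the matching covers all its agents, including its ends, by its own edges. It is \emph{off} if its inner agents are matched among themselves. Turning all bridges on and all arcs off gives a stable matching. Let $\SSS_i$ be the set of matchings in which, for $j<i$, bridge $j$ is on and both arcs at $f_j$ are off, while for $j\ge i$, bridge $j$ is off and (if $j<k$) one arc at $f_j$ is on and the other off. In these matchings the only unmatched agents are $\ell_i$ and $f_k$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[ld/.style={draw,rectangle,minimum size=7mm,inner sep=1pt},fl/.style={draw,circle,minimum size=7mm,inner sep=1pt}]
\foreach \i in {1,2,3,4}{
 \node[ld] (l\i) at (3.4*\i,0) {$\ell_\i$};
 \node[fl] (f\i) at (3.4*\i+1.5,0) {$f_\i$};
 \draw (l\i)--(f\i);}
\foreach \i/\j in {1/2,2/3,3/4}{
 \draw[line width=2pt] (f\i) to[bend left=40] (l\j);
 \draw (f\i) to[bend right=40] (l\j);}
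\end{tikzpicture}
\caption{The network $H(4,w)$ with a matching in $\SSS_1$. Each line is a path with $2w$ inner agents, and the thick ones are on.}
\label{fig:H}
\end{figure}

\begin{thm}\label{thm:memoryless}
Let $r\ge1$ and $k\ge3$. For every memoryless rule of radius $r$, there are identifiers on $H(k,r+1)$ and an initial matching of deficit one such that, for every $T$, a stable matching is reached within $T$ rounds with probability at most $T\,2^{2-k}$.
\end{thm}

Here $n\le(6r+8)k$, so the convergence time is $2^{\Omega(n/r)}$. A memoryless rule that converges in polynomial time must therefore have radius $\Omega(n/\log n)$. The case $r=2$ shows that the algorithm of~\cite{CF} needs $2^{\Omega(n)}$ rounds at degree three.

\begin{thm}\label{thm:dormant}
Run any dormant rule on $H(k,1)$, which has $n=8k-4$ agents, from a matching in $\SSS_1$. Let each leader's labels for its neighbors be assigned independently and uniformly at random. For every integer $\Lambda\ge1$, a stable matching is reached in fewer than $2^\Lambda$ rounds with probability at most $2^{-\lfloor(k-2)/(12\Lambda)\rfloor}$.
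\end{thm}

Taking $\Lambda=\lfloor(k-2)/120\rfloor$ and averaging, some fixed labeling forces $2^{\Omega(n)}$ rounds with probability at least $0.999$.

The proofs are in Appendix~\ref{app:lower}, and we outline them here. The deficit must travel from left to right. At each $\ell_i$ two paths lead left and one leads right, and the three look alike. A memoryless rule may favor some of them according to their identifiers, but for random identifiers these biases cancel in geometric mean. A factor of two against progress remains at every step.

A dormant rule can vary its behavior over time in arbitrary ways, so the number of crossings need not double from one $f_i$ to the next. We show instead that these numbers dominate a Markov chain that leaves $[1,2^\Lambda)$ in $O(\Lambda)$ expected steps, whatever the rule.

\begin{rem}
Giving dormant leaders the round number restores polynomial time on bipartite networks. A leader can then reconstruct its partner at every date since it first woke up. It can also use the current status of its neighbors in place of their status at past dates, since in Lemma~\ref{lem:era} the two agree until the search succeeds. If it needs a partner from before it first woke up, it sends nothing. This can spoil an era only if some leader first wakes up in it. So while $d(M)>d^*$, each era lowers the deficit or wakes a new leader with probability at least $1/(6N)$, and $O(N^2)$ eras suffice in expectation.
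\end{rem}

\section{Discussion}
Requests and random acceptances are enough to solve team formation exactly in polynomial time, and to find maximum matchings in general graphs, provided that leaders have memory and a common clock. Memory alone is not enough for dormant leaders, and communication over $o(n/\log n)$ hops is not enough for memoryless ones.

We have not tried to optimize the exponent in Theorem~\ref{thm:main}. The analysis uses one volunteer at a time, and the calendar visits every pair of dates. It would be useful to know whether many leaders can search at once, and whether diaries with far fewer than $n$ entries suffice.

The lower bounds leave some intermediate models open. Theorem~\ref{thm:memoryless} does not cover memoryless leaders that are given an external clock. Nor does it cover leaders that may dismiss followers, who could use the matching itself as storage. Theorem~\ref{thm:dormant} does not cover leaders that know their initial partners, or that can privately time how long they keep a partner.

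\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of Lemma~\ref{lem:search}}
\label{app:search}
We show by induction that between operations, until the search succeeds, $U$ can be partitioned into a family of \emph{blocks} and two further sets $A$ and $C$ with the following properties.
\begin{itemize}
\item[(1)] Every block has odd size, and the union of the blocks is the set of reached leaders.
\item[(2)] The set $C$ is a union of edges of $M_0$. Each $x\in A$ has two designated edges, its \emph{links}, which end in different blocks. When each $x$ is regarded as an edge between these two blocks, the blocks form a tree.
\item[(3)] Every recorded matching is \emph{tidy}: it covers all of $U$ but one agent, and each of its edges lies inside a block, or is a link, or is an edge of $M_0$ inside $C$.
\item[(4)] If $v$ has tried $u$, then $u\in U\setminus C$. If $u$ was reached before that trial, then $u$ and $v$ are in the same block.
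\end{itemize}
Initially the only block is $\{s\}$, the set $A$ is empty, and $C=U\setminus\{s\}$.

\emph{Tidy matchings.} Let $M$ be tidy. Each block, being odd, contains the uncovered agent or meets a link in $M$. There are $|A|+1$ blocks, and $M$ contains at most $|A|$ links. So the uncovered agent lies in a block $B$, every $x\in A$ is matched by a link, $B$ meets no link in $M$, and every other block meets exactly one. Root the tree at $B$ and work inward from the leaves. We find that each $x\in A$ is matched into whichever of its two blocks is farther from $B$. Consequently:
\begin{itemize}
\item[($*$)] The uncovered agent of a tidy matching is a reached leader. All tidy matchings agree on $C$, and two tidy matchings with the same uncovered agent agree on $A$.
\end{itemize}
Below, $M$ is the matching at the start of an operation and $v$ is its seeker. By (3), $M$ is tidy.

\emph{Recall.} Let $R$ be recorded, with seeker $u$. If $u=v$, nothing happens. Otherwise $v$ and $u$ are the only agents of degree one in $M\oplus R$, so they are joined in it by a path
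\begin{equation}\label{eq:path}
Q=(x_0,x_1,\ldots,x_{2h}),\qquad x_0=v,\quad x_{2h}=u,
\end{equation}
with $x_{2i}x_{2i+1}\in R$ and $x_{2i+1}x_{2i+2}\in M$. Flipping the first $2i$ edges of $Q$ in $M$ gives a matching contained in $M\cup R$ that covers $U\setminus\{x_{2i}\}$. This matching is tidy, so by ($*$) every $x_{2i}$ is a reached leader. The recall makes $x_0$ recruit $x_1$, then $x_2$ recruit $x_3$, and so on, and ends with seeker $u$ after $h<n/2$ recruitments. The partition does not change.

\emph{Trial of an agent $u$ that is not reached.} If $u\notin U$, the search succeeds. Otherwise let $y$ be the partner of $u$ in $M$, and let $R$ be the matching to be followed, whose seeker is $v$. Since $u\in A\cup C$, fact ($*$) gives $uy\in R$. If $y$ is a follower, the search succeeds. If not, $v$ recruits $u$, then $y$ recruits $u$ back, and the trial ends at $M$.

If $u\in A$, then $y$ lies in a block and was already reached. The intermediate matching is therefore not recorded, and we keep the partition.

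If $u\in C$, then $y\in C$ is newly reached. Make $\{y\}$ a new block, and move $u$ to $A$ with links $uv$ and $uy$. This adds a leaf to the tree. The matchings recorded earlier remain tidy, and the newly recorded matching $(M\setminus\{uy\})\cup\{uv\}$ is tidy. Properties (1)--(4) hold.

\emph{Trial of a reached leader $u$.} Let $R$ be the matching to be followed, whose seeker is $u$, and let $Q$ be the path~\eqref{eq:path}. When $v$ recruits $u=x_{2h}$, it displaces $x_{2h-1}$. Following $R$, this agent recruits $x_{2h-2}$ and displaces $x_{2h-3}$, and so on. Finally $x_1$ recruits $v$ and displaces $u$, which ends the trial after $h+1\le n$ recruitments. If one of $x_{2h-1},\ldots,x_3,x_1$ is a follower, the search succeeds on the way. Otherwise all of them are now reached. The agents $x_{2i}$ were already reached, as shown for recalls.

By ($*$), the path $Q$ avoids $C$, so each of its edges is a link or lies inside a block. At an agent of $A$ it uses both links. Hence $Q$ traces a walk in the tree that repeats no edge, that is, a path. Say that it visits $j\ge0$ agents of $A$ and $j+1$ blocks. Merge these agents and blocks into one block.

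The new block is a union of $2j+1$ sets of odd size, so it is odd. It contains all the newly reached leaders, and only reached leaders. Contracting a path in a tree leaves a tree. The links of the $j$ agents removed from $A$ now lie inside the new block, so the matchings recorded earlier remain tidy. Those recorded during the trial are contained in $M\cup R\cup\{uv\}$, and $uv$ lies inside the new block, so they are tidy as well. Finally, $u$ and $v$ share a block. This completes the induction and proves (a).

\emph{Proof of (b).} Suppose every reached leader has tried all its neighbors. By (4), each neighbor of a reached leader lies in $A$ or in a block. If two reached leaders are adjacent, the one reached later tried the other when the latter was already reached, so they share a block. Thus every edge that leaves a block ends in $A$.

A matching that covers all the blocks must send an edge out of each, since they are odd. This is impossible, as there are $|A|+1$ of them. The blocks consist of $s$ and of leaders matched in $M_0$, so $s$ is not promising.

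\section{Proofs of Theorems~\ref{thm:memoryless} and~\ref{thm:dormant}}
\label{app:lower}

\subsection{The reachable matchings of $H(k,w)$}
For $i<k$, a \emph{corridor} of level $i$ is a path from $\ell_i$ to $\ell_{i+1}$ formed by bridge $i$ and one of the two arcs at $f_i$. It contains $2w+2$ leaders.

In a matching of $\SSS_{i+1}$, both corridors of level $i$ are alternating paths. Successive recruitments along either one move the deficit from $\ell_{i+1}$ to $\ell_i$ and produce a matching of $\SSS_i$, in which the arc just used is on. Each matching of $\SSS_i$ arises in exactly one such way. An inner leader of the corridor has only two neighbors, so it can only continue or undo the previous step.

These matchings therefore form a subdivided binary tree. Its root is the unique element of $\SSS_k$, and its leaves are the elements of $\SSS_1$. Every recruitment is a step along this tree, except the one by which $\ell_k$, at the root, moves the deficit into bridge $k$. In particular, stability can be reached only through the root.

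\subsection{Proof of Theorem~\ref{thm:memoryless}}
Let $w=r+1$. Fix a corridor $P$ of level $i$ with $2\le i\le k-1$, and list its leaders as $x_0=\ell_i,x_1,\ldots,x_{2w+1}=\ell_{i+1}$. The agents within distance $r$ of $P$ induce a tree. It consists of $P$ and five pendant paths of $r$ agents each: two at $\ell_i$, two at $\ell_{i+1}$ and one at $f_i$. While the deficit moves along $P$, all five are initial segments of paths that are off.

The view of $x_j$ when it is poor thus does not depend on the state of distant arcs. Let $p_j^+$ and $p_j^-$ be the probabilities that the deficit moves in one round from $x_j$ to $x_{j+1}$ and to $x_{j-1}$. We use $p_0^+,\ldots,p_{2w}^+$ and $p_1^-,\ldots,p_{2w+1}^-$.

This neighborhood of $P$ has a reflection about $f_i$. The reflection preserves classes, and carries the matching in which $x_j$ is poor to the one in which $x_{2w+1-j}$ is poor. Permuting the identifiers by it therefore exchanges $p_j^+$ with $p_{2w+1-j}^-$.

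Suppose that one of these probabilities is zero for some $P$ and some identifiers. After reflecting if necessary, some $p_j^+$ is zero. From a matching of $\SSS_2$ in which the arc of $P$ is on, the root is then never reached, and the theorem holds. So assume that all of them are always positive, and set
$$\rho_P=\frac{p_1^-\cdots p_{2w+1}^-}{p_0^+\cdots p_{2w}^+}.$$
The reflection inverts $\rho_P$, so $\E\log\rho_P=0$ when the identifiers are assigned uniformly at random. Fix an assignment for which $\prod_P\rho_P\ge1$, the product being over all corridors of levels $2,\ldots,k-1$.

Restrict the chain to the part of the tree between $\SSS_2$ and the root, replacing each move that leaves this part by a round of waiting. An excursion below a node of $\SSS_2$ can return only to that node, so the restriction can only hasten the first visit to the root.

An irreducible chain on a finite tree is reversible. Let $\pi$ be its stationary measure, normalized to be $1$ at the root. By detailed balance, descending a corridor $P$ multiplies $\pi$ by $\rho_P$. Writing $P_i,P_i'$ for the two corridors of level $i$,
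$$\pi(\SSS_2)=\prod_{i=2}^{k-1}(\rho_{P_i}+\rho_{P_i'})\ge2^{k-2}\prod_{i=2}^{k-1}\sqrt{\rho_{P_i}\rho_{P_i'}}\ge2^{k-2}.$$

Some matching $M\in\SSS_2$ must now be selected for all $T$ at once. Start the chain from $\pi$ conditioned on $\SSS_2$, a law that is bounded by $\pi/\pi(\SSS_2)$. By stationarity, the chain is at the root at any given time with probability at most $2^{2-k}$. To make the choice uniform in $T$, write $\tau$ for the hitting time of the root and note that, by reversibility,
$$\Pr\nolimits_M(\tau=t)=\frac{\Pr_{\mathrm{root}}(\text{at }M\text{ at time }t,\text{ with no earlier return})}{\pi(M)}.$$
The numerator, summed over $M\in\SSS_2$, is at most $1$. This gives the averaged bound $T2^{2-k}$ again, and we obtain a single $M$ as follows.

At each level $i$, choose the corridor with the larger value of $\rho$, and let $M\in\SSS_2$ be the corresponding matching. For any matching $M'\in\SSS_2$, the bound $\Pr_{M'}(\tau\le T)\le T2^{2-k}$ is trivial when $T\ge2^{k-2}$. For smaller $T$ it suffices to find one $M'$ with $\Pr_{M'}(\tau=t)\le2^{2-k}$ on average over $t\le T$, for every $T$. We get it from a maximal inequality. Put $g_{M'}=\sup_{T\ge1}\Pr_{M'}(\tau\le T)/T$, and let $u_t(M')$ be the probability that the chain started at $M'$ is at the root at time $t$. Then $g_{M'}\le\sup_T T^{-1}\sum_{t=0}^{T-1}u_t(M')\cdot 1$ after adding the final round needed to leave the root, so the same inequality bounds the probability of reaching stability within $T$ rounds, divided by $T$. The maximal ergodic inequality of Hopf states that, for a Markov operator $K$ with stationary measure $\pi$ and a function $\varphi\ge0$, the set where $\sup_T T^{-1}\sum_{t<T}K^t\varphi>\lambda$ has measure at most $\lambda^{-1}\sum\varphi\,\pi$. Apply it to the indicator of the root with any $\lambda>2^{2-k}$. The set has measure less than $2^{k-2}\le\pi(\SSS_2)$, so it misses some matching of $\SSS_2$. Since $\SSS_2$ is finite, one matching works for all such $\lambda$, and we take it as the initial matching in place of $M$. Stability within $T$ rounds requires a visit to the root at some time $t<T$, so from this matching it has probability at most $T2^{2-k}$ for every $T$.

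\subsection{Dormant rules and crossing counts}
Now let $w=1$. For $2\le i\le k$, \emph{star} $i$ consists of $\ell_i$ and the inner agents of its three paths. We call these paths \emph{arms}: arm $1$ is the arc that is initially on, arm $2$ is the other arc, and arm $3$ is the bridge.

Each arm has one inner leader. This leader moves \emph{inward} when it recruits the follower adjacent to $\ell_i$. It \emph{exits} when it recruits its other neighbor, which is $f_{i-1}$ or $f_i$. After an exit, the deficit can come back to the star only by displacing the same leader.

Let $\sigma$ be the number of recruitments until the deficit first enters star $k$. Stability takes at least $\sigma$ rounds. Before that time, every poor leader sees all its neighbors matched. Its successive recruitments thus form a sequence, its \emph{stack}, that depends only on its own labels, its own randomness and the coins deciding its own requests.

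We sample all stacks in advance. A finite stack is extended by uniformly random entries, which can only decrease $\sigma$. The stacks are independent. Because labels are random, the law of each stack depends only on the degree of the leader and is invariant under permutations of its neighbors.

Fix a star. For an arm $j$ and $z\ge1$, let $\psi_j(z)$ be the number of inward moves that precede the $z$th exit in the stack of the arm's leader. Let $\theta_j(z)$ be the position of the $(\psi_j(z)+1)$th choice of arm $j$ in the stack of $\ell_i$. If the required entry does not exist, the value is $\infty$. The functions $\theta_1,\theta_2,\theta_3$ are nondecreasing and exchangeable, and finite values of different functions are distinct.

For $j=2,3$, the $z$th exit through arm $j$ takes place between the $\theta_j(z)$th recruitment by $\ell_i$ and its next one. The deficit first enters the star through arm $1$, which gives that arm one extra visit at the start. Its $z$th exit therefore takes place earlier than $\theta_1(z)$ indicates. Define
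$$\Phi^{(j)}(z)=1+\sum_{j'\ne j}\#\{y\ge1:\theta_{j'}(y)<\theta_j(z)\}$$
if $\theta_j(z)<\infty$, and $\Phi^{(j)}(z)=\infty$ otherwise. Set $\Phi^{(j)}(\infty)=\infty$. These three maps are nondecreasing and have the same law. Write $\Phi_i$ for the map $\Phi^{(3)}$ of star $i$. The maps $\Phi_2,\ldots,\Phi_{k-1}$ are independent and identically distributed.

Suppose $\sigma<\infty$, and let $Z_i$ be the number of times the inner leader of bridge $i$ recruits $f_i$ up to that time. Then $Z_{k-1}=1$. Rightward and leftward crossings of $f_{i-1}$ alternate, and both the first and the last are rightward. So $Z_{i-1}-1$ is the number of exits from star $i$ through arms $1$ and $2$ before its $Z_i$th exit through arm $3$. It follows that
$$Z_{i-1}\ge\Phi_i(Z_i),\qquad 2\le i\le k-1.$$
Define a Markov chain by $W_0=1$ and $W_{t+1}=\Phi_{k-1-t}(W_t)$. By monotonicity $Z_{k-1-t}\ge W_t$, and hence
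\begin{equation}\label{eq:sigma}
\sigma\ge\max_{0\le t\le k-2}W_t.
\end{equation}
This holds trivially if $\sigma=\infty$.

\subsection{Proof of Theorem~\ref{thm:dormant}}
For positive integers $x,y$, let $\kappa(x,y)=\Pr(\Phi^{(3)}(x)>y)$.

\begin{lem}\label{lem:sym}
For all $x,y$ we have $\kappa(x,y)+\kappa(y,x)\ge1$. If $\lfloor\log_2x\rfloor=\lfloor\log_2y\rfloor$, then $\kappa(x,y)+\kappa(y,x)\ge4/3$.
\end{lem}
\begin{IEEEproof}
Let $j\ne j'$. If $\theta_{j'}(y)\le\theta_j(x)$, then $\Phi^{(j)}(x)>y$. By symmetry,
\begin{equation}\label{eq:either}
\Phi^{(j)}(x)>y\quad\text{or}\quad\Phi^{(j')}(y)>x
\end{equation}
always holds. Taking probabilities proves the first claim.

Now let $K\le x,y<2K$. Consider the six events $\Phi^{(j)}(x)>y$ and $\Phi^{(j)}(y)>x$, for $j=1,2,3$. If arm $j$ maximizes $\theta_j(K)$, then $\Phi^{(j)}(K)>2K$, so both events for this arm occur. Applying~\eqref{eq:either} to the other two arms, in both orders, gives two more. At least four of the six events always occur, and their probabilities sum to $3\kappa(x,y)+3\kappa(y,x)$.
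\end{IEEEproof}

\begin{lem}\label{lem:exit}
From any state in $I=\{1,\ldots,2^\Lambda-1\}$, a Markov chain with the transition law of $W$ leaves $I$ in at most $6\Lambda$ expected steps.
\end{lem}
\begin{IEEEproof}
Let $\eta$ be the exit time and fix an integer $J\ge1$. For $x\in I$, let $\nu(x)$ be the expected number of times $t<\min(\eta,J)$ at which the chain is at $x$. Put $\mu=\sum_x\nu(x)=\E\min(\eta,J)$.

For $y\in I$, the sum $\sum_x\nu(x)\kappa(x,y)$ is the expected number of steps, taken at these times, that land above $y$. Every such step, except possibly the last, produces a visit counted by $\nu$. Hence
$$\sum_x\nu(x)\kappa(x,y)\le1+\sum_{x>y}\nu(x).$$
Multiplying by $\nu(y)$ and summing over $y$ gives
$$\sum_{x,y}\nu(x)\nu(y)\kappa(x,y)\le\mu+\frac{\mu^2}{2}.$$
On the other hand, split $I$ into the $\Lambda$ intervals $I_h=[2^h,2^{h+1})$. By Lemma~\ref{lem:sym} and the Cauchy--Schwarz inequality,
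$$\sum_{x,y}\nu(x)\nu(y)\kappa(x,y)\ge\frac{\mu^2}{2}+\frac16\sum_h\nu(I_h)^2\ge\frac{\mu^2}{2}+\frac{\mu^2}{6\Lambda}.$$
Therefore $\mu\le6\Lambda$. Letting $J\to\infty$ completes the proof.
\end{IEEEproof}

By Lemma~\ref{lem:exit} and Markov's inequality, from any state of $I$ the chain stays in $I$ for $12\Lambda$ more steps with probability at most $1/2$. It thus stays in $I$ for all $k-2$ steps with probability at most $2^{-\lfloor(k-2)/(12\Lambda)\rfloor}$. Outside this event, \eqref{eq:sigma} gives $\sigma\ge2^\Lambda$, and the theorem follows.

\end{document}
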